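# Minimum Delay of Divisible-Task Offloading with Result Return in Dense Extreme Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In extreme edge computing, a requester splits a task among nearby devices and uses one radio interface to send the segments and collect the results. We study the joint choice of segment sizes, sending order, and return order. Rates are known, transfer and execution times are proportional to size, each device receives at most one segment, and each result is $z$ times as large as its segment. We show that the optimal computing rate is given by a concave program over the couplings of two uniform random variables. The relative error is $O(\delta\log(1/\delta))$ as $\delta\to0$, where $\delta$ bounds every device's ratio of transfer time to execution time. The formula is therefore exact for Poisson networks in the limit of many slow devices. In that limit, we find a necessary and sufficient condition for nearest-first offloading with reversed returns to be optimal. For a class of distance profiles that includes Rayleigh links under Poisson interference, the condition is a density threshold, and we solve the program explicitly above it for $z=1$. On every finite network, nearest-first offloading is within a factor $1/(1-e^{-2})<1.157$ of the minimum delay. We determine its exact worst case for each $z$.

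**Index Terms**—Extreme edge computing, task segmentation, result return, divisible loads, stochastic geometry, optimal transport.

## I. Introduction

Phones, laptops, and vehicles hold a large amount of unused computing power. Extreme edge computing (EEC) makes it available to a nearby requester, which divides a task into segments and offloads them over device-to-device links. The devices, called workers, compute in parallel, but all transfers share the requester's single interface.

Nabil et al. [1] analyzed this trade-off in a Poisson millimeter-wave network. They considered equal segments and negligible results. They found that an intermediate number of segments minimizes the delay, and that selecting the nearest workers improves on random selection. Unequal segments, capability-aware selection, and result return were left for future work.

Their findings lead to two questions. What is the smallest delay that any schedule can achieve? Is serving the nearest workers first the right rule?

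Result return is the main obstacle to answering them. A worker has a long time to compute only if it is served early and answers late, and all workers compete for both privileges. With $N$ workers there are $(N!)^2$ pairs of orders, each with its own best segment sizes. The same difficulty is known in divisible load theory. Beaumont et al. [2], [3] optimized the schedules whose results return in the sending order (FIFO) or in the reverse order (LIFO), and left the general problem open.

This paper treats all pairs of orders. We assume known rates, linear costs, at most one segment per worker, and a common result-to-segment size ratio $z>0$. The main idea is to regard a pair of orders as a joint distribution of two uniform random variables. The achievable rate turns out to be concave in that distribution.

Our contributions are the following.

- We give a capacity formula that bounds the rate of every schedule. A polynomial-time algorithm attains it up to a relative error $O(\delta\log(1/\delta))$ when each worker's transfer time is at most $\delta$ times its execution time. The method also yields an approximation scheme for arbitrary networks (Theorem 1).
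- We prove that nearest-first offloading with reversed returns always attains a fraction $1-z^{(1+z)/(1-z)}$ of the optimal rate, and that this is tight for every $z$ (Theorem 2).
- For dense Poisson networks of slow workers, we obtain the exact limiting delay and characterize when nearest-first offloading attains it (Theorem 3).
- Under a regularity condition on the link rate, we solve the limiting problem explicitly for $z=1$, and for other $z$ under an additional checkable condition (Theorem 4).

Section II discusses earlier work. Section III treats arbitrary finite networks, and Section IV treats dense Poisson networks. Section V gives numerical values and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Stochastic geometry has been used to evaluate offloading to edge servers [4], partial offloading to nearby devices [5], and parallel execution at the extreme edge [1]. These works do not optimize over both transfer orders. Gong [6] optimizes forward and backward transmission orders in a wireless edge network, with transfer times that are given rather than proportional to the assigned load.

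Our cost model is the linear one-port model of divisible load theory. Without results, serving the fastest links first is optimal [7]. With results and identical links, Adler, Gong, and Rosenberg [8] established the optimality of FIFO protocols in a closely related model. For unequal links, the best FIFO and LIFO schedules were found in [2], [3], and the nearest-first schedule below is the LIFO schedule of [2]. General orders have been approached by heuristics [9] and by branch and bound [10]. To our knowledge, neither the asymptotic optimum over all orders nor the worst-case loss of LIFO was known. Table I summarizes the comparison.

We use several existing tools. The rounding in Theorem 1 adapts the iterated rounding of Bansal and Kulkarni [11]. Theorem 2 uses Lorentz's rearrangement inequality [12]. The optimal coupling in Theorem 4 is built from results on random variables with a constant sum [13], [14].

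**Table I. Comparison with related work**

| Work | Unequal links | Result return | Analytical bound over all orders | Poisson network |
|---|:-:|:-:|:-:|:-:|
| Equal-segment EEC [1] | ✓ | × | × | ✓ |
| No results [7] | ✓ | × | ✓ | × |
| Identical links [8] | × | ✓ | ✓ | × |
| FIFO, LIFO, and search [2], [3], [9], [10] | ✓ | ✓ | × | × |
| **This work** | ✓ | ✓ | ✓ | ✓ |

## III. Baseline Analysis: Arbitrary Networks

### A. Baseline System Model

A requester can reach $N$ workers. Worker $i$ has link rate $v_i>0$ and computing speed $\mu_i>0$, both known to the scheduler and measured in task units per second. It receives one segment of size $x_i\ge0$, which passes through three stages:

1. Sending occupies the interface for $x_i/v_i$ seconds.
2. Execution starts after reception and takes $x_i/\mu_i$ seconds.
3. The return starts after execution and occupies the interface for $zx_i/v_i$ seconds.

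Waiting between stages is allowed, and the interface carries one transfer at a time.

Unlike [1], where each segment is a single packet, we regard a segment as a long sequence of packets. Fading, interference, and retransmissions then enter through the effective rate $v_i$. Fixed per-segment overheads and device failures are not modeled.

The *rate* of a schedule is its total load divided by its duration. Let $\Gamma^*$ be the largest rate. By linearity, the minimum delay of a task of size $W$ is $W/\Gamma^*$, and it suffices to consider the deadline $1$.

Put $\theta=1+z$, $\alpha=1/\theta$, and $\beta=z/\theta$, so that $\alpha+\beta=1$. Define

$$
\kappa_i=\frac{\theta\mu_i}{v_i},\qquad y_i=\frac{\theta x_i}{v_i},\qquad g_i=\frac{x_i}{\mu_i}=\frac{y_i}{\kappa_i}. \tag{1}
$$

Here $y_i$ is the worker's total airtime, $g_i$ is its execution time, and $\kappa_i$ is their ratio. The total load is $\theta^{-1}\sum_i v_iy_i$.

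Let $s_i$ be the sum of $y_j$ over the workers served no later than $i$. Let $t_i$ be the same sum over the workers that answer no earlier than $i$. Given sizes and orders can meet the deadline exactly when

$$
\alpha s_i+g_i+\beta t_i\le1\ \text{ for every used worker } i,\qquad \sum_i y_i\le1. \tag{2}
$$

Necessity is immediate. For sufficiency, place the sends back to back starting at time $0$, and the returns back to back ending at time $1$.

### B. The Capacity Formula

The *profile* of the network is the measure $m$ that puts mass $\kappa_i$ at the point $v_i$ for each $i$. For any finite measure $m$ with bounded support in $(0,\infty)$, define

$$
K(u)=m\big((u,\infty)\big),\qquad B(k)=\int_0^\infty\min\{k,K(u)\}\,du. \tag{3}
$$

A *coupling* is a pair $(S,T)$ of random variables, each uniform on $[0,1]$. It represents the sending position and the reversed return position of a unit of airtime. Positions $(s,t)$ leave an execution *window* $G(s,t)$, and we set

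$$
G(s,t)=1-\alpha s-\beta t,\qquad k(\gamma)=\mathbb E\left[\frac{\mathbf 1\{G(S,T)\ge\gamma\}}{G(S,T)}\right]. \tag{4}
$$

The *capacity* of the profile is

$$
C(m)=\frac1\theta\,\sup_{(S,T)}\int_0^1B\big(k(\gamma)\big)\,d\gamma. \tag{5}
$$

This is a concave program, because $B$ is concave and $k$ is linear in the law of $(S,T)$.

**Theorem 1.** *Let $0<\delta\le1$ and $\varepsilon=8\delta\log_2(8/\delta)$.*

*(a) Every network satisfies $\Gamma^*\le C(m)$. If $\kappa_i\le\delta$ for all $i$, then*

$$
\frac{C(m)}{1+\varepsilon}\le\Gamma^*\le C(m). \tag{6}
$$

*For rational data, a schedule meeting the lower bound can be computed in time polynomial in the input length and $1/\delta$.*

*(b) For each fixed $\delta$, with no restriction on the $\kappa_i$, a schedule of rate at least $\Gamma^*/(1+\varepsilon)$ can be computed from rational data in polynomial time.*

*Proof:* See Appendix A. ∎

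The error in (6) does not depend on $N$ or on the spread of the link rates. Its order is optimal up to the logarithm. Indeed, a single worker with $\kappa_1=\delta$ has $\theta\Gamma^*=v_1\delta/(1+\delta)$, whereas $S=T$ gives $\theta C\ge v_1(1-e^{-\delta})$. Hence $C/\Gamma^*\ge1+\delta/2-O(\delta^2)$.

### C. Nearest-First Offloading

Number the workers so that $v_1\ge\dots\ge v_N$. This is the order of distance when link rates decrease with distance. The *nearest-first* (NF) schedule sends in this order, collects in the reverse order, and makes every worker's inequality in (2) tight. Solving these equations gives $x_i=\mu_i\prod_{j\le i}(1+\kappa_j)^{-1}$ and

$$
\Gamma_{\rm NF}=\frac1\theta\int_0^\infty\Big(1-\prod_{i:\,v_i>u}\frac1{1+\kappa_i}\Big)\,du. \tag{7}
$$

**Theorem 2.** *Every network satisfies $\Gamma_{\rm NF}\ge\eta(z)\,\Gamma^*$, where*

$$
\eta(z)=1-z^{\frac{1+z}{1-z}}\quad(z\ne1),\qquad \eta(1)=1-e^{-2}. \tag{8}
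$$

*For each $z>0$ this constant is the best possible, and $\eta(z)\ge\eta(1)$.*

*Proof:* See Appendix B. ∎

For example, let the workers form a Poisson point process (PPP) of intensity $\nu$ in a line-of-sight disc of radius $R$. Suppose that the link rate at distance $r$ is $v(r)$ and that the speeds are independent copies of $\mu$. Applying the probability generating functional [15] to (7) gives

$$
\mathbb E\Gamma_{\rm NF}=\frac1\theta\int_0^\infty\left(1-\exp\left\{-2\pi\nu\int_0^R\mathbf 1\{v(r)>u\}\,\mathbb E\Big[\frac{\theta\mu}{v(r)+\theta\mu}\Big]r\,dr\right\}\right)du. \tag{9}
$$

By Theorem 2, this determines $\mathbb E\Gamma^*$ to within a factor $1.157$ at every intensity.

## IV. Advanced Analysis: Dense Poisson Networks

### A. Dense System Model

Keep the Poisson model above. Assume that $v$ is positive and continuously differentiable on $[0,R]$, with $v'<0$ on $(0,R]$.

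Consider a sequence of such networks with $v$, $R$, and $z$ fixed. We call it *dense with computing density $\rho>0$* if, in probability,

$$
\sum_i\mu_i\to\pi R^2\rho,\qquad \max_i\mu_i\to0.
$$

This holds when $\nu\to\infty$ and $\nu\mu$ has a fixed law with mean $\rho$. It also covers exponentially distributed execution times, as in [1]. In that case $1/\mu$ is exponential with rate $\mu_f$, and the weak law for tails of order $1/x$ applies when $\nu\to\infty$ and $\nu\mu_f\ln(\nu\pi R^2)\to\rho$.

Define

$$
\kappa(r)=2\pi\theta\rho\int_0^r\frac{s\,ds}{v(s)},\qquad h(r)=e^{-\kappa(r)},\qquad p(r)=\frac1{h(r)}\int_r^Rvh\,d\kappa. \tag{10}
$$

The limiting profile is the image of the measure $d\kappa$ under $r\mapsto v(r)$. Let $C_\infty$ be its capacity.

### B. When Nearest-First Is Optimal

**Theorem 3.** *In a dense sequence, $\Gamma^*\to C_\infty$ and $\Gamma_{\rm NF}\to p(0)/\theta$ in probability. The two limits are equal if and only if*

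$$
4\pi\theta\rho\,r\left(1-\frac{p(r)}{v(r)}\right)\le|v'(r)|\qquad\text{for all }0<r\le R. \tag{11}
$$

*If $|v'(r)|/r$ is smallest at $r=R$, then (11) is equivalent to*

$$
\rho\le\rho_c:=\frac{|v'(R)|}{4\pi(1+z)R}. \tag{12}
$$

*Proof:* See Appendix C. ∎

Thus NF is optimal when link quality falls quickly compared with the computing power gained by reaching farther. A flat profile has a low threshold.

### C. The Optimum Above the Threshold

Define $D$ on $[v(R),v(0))$ by $D(v(r))=|v'(r)|/\kappa'(r)$. We call $v$ *regular* if $D$ is convex and $D(u)/u$ is nondecreasing. Regularity does not depend on $\rho$ or $z$, and it implies that $|v'(r)|/r$ is smallest at $R$.

The profile $v(r)=v_0e^{-br^2}$ is regular, since $D(u)$ is then proportional to $u^2$. This is the form of the success probability of an interference-limited Rayleigh link in a Poisson field [15].

For $0\le a<R$ and $c<v(a)$, put

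$$
I_j=\int_a^R(v-c)_+^j\,d\kappa\quad(j=1,2),\qquad \Lambda=\frac{I_2}{2I_1}+\frac{I_1}4. \tag{13}
$$

Appendix D shows that, for each $a$, the scalar equation

$$
\Lambda-\frac{I_1}2=\max\{-c,0\} \tag{14}
$$

has a unique root $c_a$. Write $\Lambda_a$ for the corresponding value of $\Lambda$, and set

$$
g_a(r)=\frac{(v(r)-c_a)_+}{2\Lambda_a},\qquad Y_a=\int_a^Rg_a\,d\kappa. \tag{15}
$$

**Theorem 4.** *Let $v$ be regular and $\rho>\rho_c$. There is a smallest $a\in[0,R)$ with $g_a(a)\le1$, and for this radius*

$$
\theta C_\infty\le\int_0^avh\,d\kappa+h(a)\,(\Lambda_a+c_a). \tag{16}
$$

*Equality holds if $z=1$. For any other $z>0$, equality holds if $c_a\le0$ and $g_a(R)+\max\{\alpha,\beta\}Y_a\le1$.*

*Proof:* See Appendix D. ∎

In these equality cases, the optimum has two zones. Workers within distance $a$ are served nearest-first and answer in reverse order; this zone may be empty. Beyond $a$, a worker's execution time is $h(a)g_a(r)$, a truncated affine function of its link rate. The two orders are interleaved there so that every window equals the required execution time.

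## V. Numerical Results

Table II lists the worst-case ratio of the NF delay to the minimum delay. The values for $z$ and $1/z$ coincide.

**Table II. Worst-case delay ratio of NF**

| $z$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| $1/\eta(z)$ | 1.009 | 1.064 | 1.110 | 1.143 | 1.157 |

For a spatial example, take $R=100$ m and $\rho=1.4\times10^{-5}$ tasks/s/m². This is the product of the default worker intensity and execution rate in [1]. Take $v(r)=e^{-0.6r^2/R^2}$ tasks/s. Its spatial average, $0.75$, is close to the offloading rate obtained in [1].

Table III evaluates the limiting formulas for a unit task; the entries are not finite-network simulations. In both rows $a=0$ and an equality condition of Theorem 4 holds. NF is strictly suboptimal here, although its loss is well below the worst case.

**Table III. Delays in the dense limit**

| $z$ | $\rho/\rho_c$ | $c_0$ | $\Lambda_0$ | Minimum delay | NF delay |
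|---|---|---|---|---|---|
| 0.5 | 4.0 | −0.2864 | 0.7457 | 3.27 s | 3.30 s |
| 1 | 5.3 | −0.1919 | 0.7474 | 3.60 s | 3.69 s |

## VI. Conclusion and Future Work

With known rates and linear costs, the joint choice of segment sizes and transfer orders for many slow workers reduces to one concave program. This gives the minimum delay of a dense Poisson network and shows exactly when nearest-first offloading attains it. On any finite network, that simple schedule exceeds the minimum delay by less than 15.7%.

Outside the cases solved in Theorems 3 and 4, the capacity can be approximated by linear programming, but we have no explicit optimizer. We also do not know whether the logarithm in Theorem 1 is necessary. Unknown speeds, device failures, and competing requesters call for adaptive schedules and remain to be studied.

## Appendix A: Proof of Theorem 1

A *plan* for $m$ is a measure $\omega$ on triples $(v,s,t)\in(0,\infty)\times[0,1)^2$ with two properties:

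- its $s$-marginal and its $t$-marginal are each at most Lebesgue measure;
- the $v$-marginal of $\omega/G$ is at most $m$.

Its *value* is $\int v\,d\omega$.

**Lemma 1.** *The supremum of the values of all plans is $\theta C(m)$.*

*Proof:* By Fubini's theorem,

$$
\int v\,d\omega=\int_0^1\!\int_0^\infty(\omega/G)\{v>u,\ G\ge\gamma\}\,du\,d\gamma. \tag{17}
$$

The $(s,t)$-marginal of a plan extends to a coupling: add the normalized product of the two marginal deficits. For this coupling the integrand in (17) is at most $\min\{k(\gamma),K(u)\}$. Hence the value is at most $\theta C(m)$.

Conversely, take a coupling and divide its law by $G$. Lay the resulting measure along a half-line in order of decreasing $G$, splitting ties proportionally. Lay $m$ along the same half-line in order of decreasing $v$. Pair equal positions until one measure is exhausted, and multiply by $G$. The result is a plan for which the integrand in (17) equals $\min\{k(\gamma),K(u)\}$. ∎

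*Upper bound.* Take a schedule satisfying (2). For each used worker, place Lebesgue measure $d\xi$ on the points

$$
(v_i,\ s_i-\xi,\ t_i-y_i+\xi),\qquad 0<\xi<y_i.
$$

Both position marginals of the total measure are Lebesgue measure on $[0,\sum_iy_i]$. By (2), at these points

$$
G\ge g_i+\alpha\xi+\beta(y_i-\xi). \tag{18}
$$

Worker $i$ therefore contributes at most $y_i/g_i=\kappa_i$ to $\omega/G$. We have a plan of value $\sum_iv_iy_i$, so $\Gamma^*\le C(m)$.

*A linear program.* Let $L=\lceil1/\delta\rceil$. A *label* is a pair $(\sigma,\tau)\in\{0,1/L,\dots,(L-1)/L\}^2$. Put $y_{i\sigma\tau}=\kappa_iG(\sigma,\tau)\le\delta$.

Each worker has nonnegative variables $\lambda_{i\sigma\tau}$ and one nonnegative idle variable, which together sum to $1$. Maximize $\sum v_iy_{i\sigma\tau}\lambda_{i\sigma\tau}$ subject to

$$
\sum_{i,\ \sigma\le q,\ \tau}y_{i\sigma\tau}\lambda_{i\sigma\tau}\le q+\frac1L,\qquad
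\sum_{i,\ \sigma,\ \tau\le q}y_{i\sigma\tau}\lambda_{i\sigma\tau}\le q+\frac1L \tag{19}
$$

for every grid point $q$.

The optimum is at least $\theta C(m)$. To see this, take any plan and split it into parts $\omega_i$, carried by $\{v=v_i\}$, with $\int d\omega_i/G\le\kappa_i$. Let $\lambda_{i\sigma\tau}$ be the $\omega_i$-mass of the grid cell with lower corner $(\sigma,\tau)$, divided by $y_{i\sigma\tau}$. Since $G$ is largest at that corner, worker $i$'s variables sum to at most $1$. The constraints (19) hold, and the objective equals the value of the plan.

*Rounding.* Start from an optimal vertex. Let $e$ be the number of positive variables minus $N$. There are $N$ equalities and $2L$ constraints (19), so initially $e\le2L$. While $e>0$, perform the following round.

At most $2e$ variables are fractional. Sort the non-idle fractional variables by $\sigma$ and cut the list into consecutive groups of eight, leaving at most seven over. Do the same for $\tau$. This produces at most $e/2$ groups in total.

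Now maximize the objective on the current support, keeping only nonnegativity, the $N$ worker equalities, and the current value of $\sum y\lambda$ in each group. Move to an optimal vertex. The objective does not decrease, and the new $e$ is at most half the old one.

The fractional variables in any sum in (19) consist of whole groups and at most seven others. Each such sum therefore grows by at most $7\delta$ per round. There are at most $\log_2(4L)\le\log_2(8/\delta)$ rounds.

At the end, each worker is idle or has a single label $(\sigma_i,\tau_i)$, in which case we give it airtime $y_{i\sigma_i\tau_i}$. Send in increasing order of $\sigma_i$ and collect in decreasing order of $\tau_i$. Since $1/L+7\delta\log_2(8/\delta)\le\varepsilon$,

$$
s_i\le\sigma_i+\varepsilon,\qquad t_i\le\tau_i+\varepsilon,\qquad g_i\le G(\sigma_i,\tau_i),\qquad \sum_iy_i\le1+\varepsilon.
$$

Dividing all sizes by $1+\varepsilon$ gives (2). This proves (a).

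*Arbitrary networks.* In an optimal schedule, give worker $i$ the label with $\sigma_i<s_i\le\sigma_i+1/L$ and $\tau_i<t_i\le\tau_i+1/L$. Fewer than $1/\delta$ workers have $y_i>\delta$. Enumerate these workers and their labels; for fixed $\delta$ there are polynomially many choices.

Each enumerated worker enters the linear program through one variable $y_i\in[0,\kappa_iG(\sigma_i,\tau_i)]$. For every other worker, use $y_{i\sigma\tau}=\min\{\delta,\kappa_iG(\sigma,\tau)\}$. For the correct choice, the optimal schedule gives a feasible point of value $\theta\Gamma^*$. Solve the program, freeze the enumerated workers, and round the others as above. This proves (b). ∎

## Appendix B: Proof of Theorem 2

Fix a schedule satisfying (2) and a set $A$ of workers with total airtime $Y\le1$. Deleting the other workers preserves (2). Let $\omega$ be the plan built from the remaining schedule in Appendix A.

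By (18) and convexity, the contribution of worker $i$ to $\int d\omega/G$ is at most

$$
\int_0^1\frac{\kappa_i\,dx}{1+\kappa_i(\alpha x+\beta(1-x))}\le\int_0^1\frac{\kappa_i\,dx}{1+\kappa_ix}=\ln(1+\kappa_i).
$$

Both position marginals of $\omega$ are Lebesgue measure on $[0,Y]$. For given marginals, the integral of a convex function of a sum is smallest when the summands are oppositely ordered [12]. Hence

$$
\sum_{i\in A}\ln(1+\kappa_i)\ge\psi(Y):=\int_0^Y\frac{ds}{1-\alpha s-\beta(Y-s)}. \tag{20}
$$

Direct integration gives $\psi'(Y)=1/[(1-\alpha Y)(1-\beta Y)]$. The function $H=1-e^{-\psi}$ therefore satisfies

$$
(\ln H')'=\frac\alpha{1-\alpha Y}+\frac\beta{1-\beta Y}-\psi'=-2\alpha\beta Y\psi'\le0.
$$

So $H$ is concave with $H(0)=0$, and $H(Y)\ge YH(1)$.

Moreover, $\psi(1)=\frac{1+z}{1-z}\ln\frac1z$, with value $2$ at $z=1$. Thus $H(1)=\eta(z)$. Jensen's inequality applied to the integral in (20) gives $\psi(1)\ge2$, so $\eta(z)\ge\eta(1)$.

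We have shown that

$$
1-\prod_{i\in A}\frac1{1+\kappa_i}\ge\eta(z)\sum_{i\in A}y_i.
$$

Take $A=\{i:v_i>u\}$ and integrate over $u$. By (7), $\Gamma_{\rm NF}\ge\eta(z)\sum_ix_i$.

For tightness, take $N$ workers with $v_i=1$ and $\kappa_i=\psi(1)/N$. Lebesgue measure on the line $t=1-s$ is a plan of value $1$, so $\theta C=1$. Theorem 1 gives $\theta\Gamma^*\to1$ as $N\to\infty$, while (7) gives $\theta\Gamma_{\rm NF}\to\eta(z)$. ∎

## Appendix C: Proof of Theorem 3

*Convergence.* Let $\widehat K$ and $K$ be the functions (3) for the random and limiting profiles. Given the number of workers and their speeds, the locations are independent and uniform in the disc. The conditional mean of $\widehat K(u)$ is $K(u)\sum_i\mu_i/(\pi R^2\rho)$. Its conditional variance is at most $(\theta/v(R))^2\max_i\mu_i\sum_i\mu_i$.

Both functions vanish for $u\ge v(0)$, so $\int|\widehat K-K|\,du\to0$ in probability. By (3) and (5), the capacities converge. Since $\max_i\kappa_i\to0$, Theorem 1 gives $\Gamma^*\to C_\infty$. Similarly, (7) gives

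$$
\theta\Gamma_{\rm NF}\to\int_0^\infty\big(1-e^{-K(u)}\big)\,du=p(0).
$$

*Optimality criterion.* The coupling $S=T$ has $k_0(\gamma)=-\ln\gamma$. Since $\int_0^1\min\{-\ln\gamma,K\}\,d\gamma=1-e^{-K}$, its integral in (5) equals $p(0)$. We must decide when this coupling is a maximizer.

We have $B'(\kappa(r))=v(r)$ for $0<r<R$, and $B'=0$ beyond $\kappa(R)$. Put

$$
P(\gamma)=\frac1\gamma\int_0^\gamma B'(k_0(x))\,dx.
$$

Then $P=0$ on $[0,h(R)]$ and $P(h(r))=p(r)$.

Mix the law of the coupling $S=T$ with that of another coupling $(S,T)$, whose function (4) is $k$. The derivative of the integral in (5) at mixing weight zero is

$$
\int_0^1B'(k_0)(k-k_0)\,d\gamma=\mathbb E\,P\big(\alpha(1-S)+\beta(1-T)\big)-\int_0^1P. \tag{21}
$$

Differentiation under the integral is justified because $B$ is Lipschitz and $\int_0^1k=\int_0^1k_0=1$. By concavity, $S=T$ is optimal exactly when (21) is nonpositive for every coupling.

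Write $w=v-p$. From $(hp)'=-vh\kappa'$ we obtain $p'=-\kappa'w$, and hence

$$
P'(h(r))=\frac{w}{h},\qquad \frac{d}{dr}\,\frac wh=\frac{v'+2\kappa'w}{h}. \tag{22}
$$

At $h(R)$ the slope of $P$ jumps upward. Since $h$ decreases, $P$ is convex exactly when $v'+2\kappa'w\le0$ throughout. This is (11).

If (11) holds, Jensen's inequality makes (21) nonpositive. If (11) fails, then by continuity $P$ is strictly concave on some interval. Let $1-T$ be the reflection of $1-S$ about the midpoint of that interval whenever $1-S$ lies in it, and let $T=S$ otherwise. Since $\alpha,\beta>0$, this coupling makes (21) strictly positive.

Finally, $p(R)=0$, so (11) at $r=R$ is (12). If $|v'|/r$ is smallest at $R$, then (12) implies (11) everywhere, because $p\ge0$. ∎

## Appendix D: Proof of Theorem 4

We use two published results.

**Fact 1** [13]. *Consider finitely many distributions with nonincreasing densities on their supports $[l_j,u_j]$, and with means $m_j$. They can be coupled to have a constant sum if and only if*

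$$
\sum_jl_j+\max_j(u_j-l_j)\le\sum_jm_j\le\sum_ju_j-\max_j(u_j-l_j).
$$

The second inequality follows from the first, since $m_j\le(l_j+u_j)/2$.

**Fact 2** [14]. *Every distribution with a unimodal density on $[0,2]$ and mean $1$ is the law of $S+T$ for some coupling $(S,T)$.*

*Step 1: The root of (14).* Fix $a$. As $c\to-\infty$, the left side of (14) is at most $|c|/2+O(1)$, so it is below the right side. For $c$ close to $v(a)$, the right side is zero and the set $\{r\ge a:v(r)>c\}$ has $d\kappa$-measure below $2$. The Cauchy–Schwarz inequality then gives $I_1^2<2I_2$, so the left side is positive. A root therefore exists.

For any root, define $g$ and $Y$ by (15). Equations (13) and (14) give

$$
\int_a^Rg^2\,d\kappa=Y-\frac{Y^2}2,\qquad \Lambda(1-Y)=\max\{-c,0\},\qquad \int_a^Rvg\,d\kappa=\Lambda+c. \tag{23}
$$

The last identity follows from the first two and $vg=(2\Lambda g+c)g$.

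Let $\tilde g$ and $\tilde Y\le1$ come from a second root. With all $d\kappa$-integrals taken over $[a,R]$,

$$
\begin{aligned}
\int v\tilde g\,d\kappa&=\int(v-c-\Lambda\tilde g)\tilde g\,d\kappa+\int_{1-\tilde Y}^1(c+\Lambda x)\,dx\\
&\le\int(v-c-\Lambda g)g\,d\kappa+\int_0^1(c+\Lambda x)_+\,dx=\int vg\,d\kappa.
\end{aligned}
$$

Equality forces $\tilde g=g$. Exchanging the two roots shows that equality holds, and $g$ determines $c$. The root is thus unique. The difference of the two sides of (14) changes sign there and is jointly continuous in $(a,c)$. Hence $c_a$ and $\Lambda_a$ are continuous in $a$.

*Step 2: The radius $a$.* Under the measure $g\,d\kappa$ on $[a,R]$, the variable $g$ has total mass $Y$ and mean $1-Y/2$. Its support is an interval, on which its density is

$$
f(g)=\frac{u-c}{D(u)},\qquad u=c+2\Lambda g. \tag{24}
$$

Since $D$ is convex, the superlevel sets of $f$ are intervals, so $f$ is unimodal. If $c\le0$, then $f=(1+|c|/u)\,u/D(u)$ is nonincreasing.

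Let $a\uparrow R$. By Cauchy–Schwarz and (23), $Y^2\le(\kappa(R)-\kappa(a))/2\to0$. So eventually $c=-\Lambda(1-Y)$ and $\int vg\,d\kappa=\Lambda Y$. It follows that $\Lambda\to v(R)$ and $c\to-v(R)$. On its support, $f$ therefore tends uniformly to

$$
\frac{2v(R)}{D(v(R))}=\frac{\rho}{\rho_c}>1.
$$

If a density of mass $Y$ is at least $1$ on its supporting interval, then the top of that interval exceeds the mean by at most $Y/2$. Thus $g_a(a)\le1$ for $a$ near $R$.

By continuity there is a smallest such $a$, and $g_a(a)=1$ if $a>0$. Fix this radius and drop the subscripts.

The support of $f$ lies in $[1-Y,1]$. For $c\ge0$ this is clear, since $Y=1$. For $c<0$ the density is nonincreasing, so its mean is at most the midpoint of its support. This gives $g(R)\ge2-Y-g(a)\ge1-Y$.

*Step 3: A convex price.* Define $P$ on $[0,1]$ by

$$
P(\gamma)=\Big(c+\frac{\Lambda\gamma}{h(a)}\Big)_+\qquad(0\le\gamma\le h(a)),
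$$

$$
h(r)P(h(r))=h(a)(\Lambda+c)+\int_r^avh\,d\kappa\qquad(0\le r\le a).
$$

We claim that $P$ is convex. This is clear for $a=0$, so let $a>0$.

On $[0,a]$ put $w=v-P\circ h$. The identities (22) hold again. Since $g(a)=1$, we have $w(a)=\Lambda$, so the slopes of the two pieces agree at $h(a)$. It remains to show that $E=D-2w\ge0$ for $0<r\le a$. As a function of $u=v(r)$, we have $dw/du=1-w/D$, and so

$$
\frac{dE}{du}=(D'-1)-\frac ED\qquad\text{almost everywhere}. \tag{25}
$$

Extend $f$ by zero to $[1-Y,1]$. By (23), $f-1$ has zero integral and zero first moment there. The set $\{f>1\}$ is an interval. If it contained the point $1$, the moment of $f-1$ about the left endpoint of that interval would be positive. Hence $f(1)\le1$, which means

$$
D(v(a))\ge v(a)-c=2\Lambda.
$$

That is, $E\ge0$ at $u=v(a)$.

Since $f-1$ has zero integral, $f\ge1$ at some point below $1$. So $D(u_1)\le u_1-c$ for some $u_1<v(a)$. The chord of $D$ from $u_1$ to $v(a)$ then has slope at least $1$, and convexity gives $D'\ge1$ beyond $v(a)$. Integrating the linear equation (25) yields $E\ge0$, which proves the claim.

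*Step 4: The upper bound.* Put $\varphi(u)=\max_{0\le\gamma\le1}\gamma(u-P(\gamma))\ge0$. Extend the position marginal of any plan $\omega$ to a coupling. Since $P$ is nonnegative and convex, Jensen's inequality gives $\int P(G)\,d\omega\le\int_0^1P$. Also $v-P(G)\le\varphi(v)/G$. Therefore

$$
\int v\,d\omega\le\int_0^1P+\int_0^R\varphi(v)\,d\kappa. \tag{26}
$$

Let $\gamma^*(r)=h(r)$ for $r<a$, and $\gamma^*(r)=h(a)g(r)$ for $r\ge a$. The function $\gamma P(\gamma)$ is convex, because $P$ is nonnegative, nondecreasing, and convex. For almost every $r$ with $\gamma^*(r)>0$, its derivative at $\gamma^*(r)$ is $v(r)$. Where $\gamma^*(r)=0$, we have $v(r)\le c=P(0)$. Hence $\gamma^*(r)$ attains $\varphi(v(r))$.

By (23),

$$
\int_0^RP(\gamma^*)\gamma^*\,d\kappa=\int_{h(a)}^1P+h(a)\int_{1-Y}^1(c+\Lambda x)\,dx=\int_0^1P.
$$

The right side of (26) therefore equals $\int_0^Rv\gamma^*\,d\kappa$. By (23), this is the right side of (16). Lemma 1 now gives (16).

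*Step 5: Attainment.* We need random variables $S'$ and $T'$, uniform on $[0,Y]$, and a variable $X$ with density $f/Y$, such that

$$
\alpha S'+\beta T'+X=1. \tag{27}
$$

The three means sum to $1$.

If $c\le0$, Fact 1 provides such variables when

$$
g(R)+\max\{\alpha Y,\ \beta Y,\ g(a)-g(R)\}\le1.
$$

Since $g(a)\le1$, this reduces to the condition in the theorem. For $z=1$ it holds automatically, because $g(R)$ is at most the mean $1-Y/2$.

If $c>0$ and $z=1$, then $Y=1$ and $2(1-X)$ has a unimodal density on $[0,2]$ with mean $1$. Fact 2 then gives (27).

Build a plan from two parts:

- For $r<a$, place the measure $h\,d\kappa$ at $v=v(r)$ and $s=t=1-h(r)$.
- Add $h(a)Y$ times the law of $\big(c+2\Lambda X,\ 1-h(a)+h(a)S',\ 1-h(a)+h(a)T'\big)$.

Both position marginals are Lebesgue measure on $[0,\,1-h(a)(1-Y)]$. By (27), the window attached to radius $r$ is $\gamma^*(r)$, and the airtime is $\gamma^*\,d\kappa$. The $v$-marginal of $\omega/G$ is thus at most the limiting profile. This plan has value $\int_0^Rv\gamma^*\,d\kappa$, so equality holds in (16). ∎
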